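# CLUSTERING LOGCONCAVE MIXTURES SEPARATED ALONG THE LINES JOINING THEIR MEANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm that clusters a mixture of $k$ logconcave distributions in $\mathbb R^n$ with mixing weights at least $\varepsilon$. It requires each pair of means to be separated by $k^7/\varepsilon^2$ standard deviations, up to polylogarithmic factors, *measured along the line joining those two means*. The components may have different, unknown shapes and arbitrary variances in all other directions. The algorithm uses semidefinite programming and takes time quasi-polynomial in $n$ and $1/\varepsilon$. Earlier guarantees under this kind of separation were at least exponential in $k$, even for Gaussians, or needed extra structure. We also show that a polynomial separation is needed: for every fixed $c>0$, clustering equally weighted logconcave mixtures at separation $k^{1-c}$ is at least as hard as continuous learning with errors.

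**Key words.** logconcave distributions, mixture models, clustering, semidefinite programming, stochastic localization

**AMS subject classifications.** 62H30, 68Q32, 68Q17, 52A23

## 1. Introduction

A basic task in unsupervised learning is to sort unlabeled data according to the sources that produced it. In the mixture model, the data are independent samples from $F=\sum_{i=1}^k w_iF_i$. The distributions $F_i$ on $\mathbb R^n$ and the weights $w_i\ge\varepsilon$ are unknown. We wish to tell which component produced each point, and to estimate the mean $\mu_i$ and covariance $\Sigma_i$ of each component. In this paper every $F_i$ has a logconcave density.

Let $\sigma_{ij}$ be the standard deviation of $F_i$ in the direction of $\mu_i-\mu_j$. We call the mixture **$\Delta$-separated** if its means are distinct and

$$|\mu_i-\mu_j|\ge\Delta(\sigma_{ij}+\sigma_{ji})\qquad\text{for all } i\ne j. \tag{1}$$

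Once $\Delta$ is a large multiple of $\log k$, almost every sample is closer to its own mean than to any other, so the clustering is well defined.

Kannan, Salmasian, and Vempala [18] showed that spectral projection clusters logconcave mixtures when $\Delta$ is about $k^{3/2}/\varepsilon^2$ and $\sigma_{ij}$ is replaced by the *largest* standard deviation of $F_i$ in any direction. They closed by noting that separation along the line joining the means suffices in principle, that spectral projection cannot exploit it, and that learning at such a separation is open. We study this problem when the number of components is large.

### 1.1. Recent theoretical work

One line of work measures separation by the largest standard deviation. The spectral guarantees of [28, 18] were sharpened by Achlioptas and McSherry [1]. Sum-of-squares methods later reached logarithmic separation in quasi-polynomial time [17, 21], and they apply to all logconcave components [27]. None of these results applies under (1), which does not bound the largest standard deviation.

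A second line allows directional separation. Brubaker and Vempala [7] solved the problem for two Gaussians. For larger $k$, they need the components to be thin throughout a $(k-1)$-dimensional subspace, which forces the means to be affinely independent. General Gaussian mixtures can be learned in polynomial time for fixed $k$ [25, 3, 11], with an exponent that grows at least linearly in $k$. For fixed $k$, Bakshi et al. [4] cluster certain non-Gaussian families in quasi-polynomial time.

Exponential dependence on $k$ is expected when the weights can be exponentially small [13, 8]. Buhai and Steurer [9] observed that a lower bound on the weights changes the picture. For Gaussians with a *common* covariance, they find in quasi-polynomial time a bipartition separating two components, and a full clustering if the means are collinear. Anderson et al. [2] fully cluster well-separated Gaussians with a common covariance in time $n^{O(\log^2(1/\varepsilon))}f(1/\varepsilon)$, where $f$ is triply exponential.

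Polynomial time is unlikely even then. Diakonikolas et al. [12] prove an $n^{\Omega(\log k)}$ statistical query lower bound for detecting $k$ equally weighted parallel "pancakes." These can be arbitrarily thin along the line of their means.

### 1.2. New results

Our main result (Theorem 2) is that logconcave mixtures satisfying (1) with

$$\Delta=\frac{k^7}{\varepsilon^2}\log^{O(1)}\frac{n}{\varepsilon\delta}$$

can be clustered with error $\delta$ in time $\exp(\log^{O(1)}(n/\varepsilon\delta))$. The separation has the same form as in [18], but the largest standard deviation no longer appears. The lower bound of [12] suggests that the time cannot be made polynomial.

Our second result (Theorem 11) is that the exponent 7 cannot be replaced by any constant below 1, unless continuous learning with errors (CLWE) has a quasi-polynomial algorithm. Under that assumption, the complexity of the problem changes at a polynomial separation, far above the logarithmic separation at which the clusters become nearly disjoint. Table 1 compares the algorithms, suppressing logarithmic factors in the separation.

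TABLE 1. *Comparison.*

| Authors | Separation | Assumptions | Time |
|---|---|---|---|
| Kannan et al. [18] | $k^{3/2}/\varepsilon^2$ times the largest deviation | logconcave | polynomial |
| Brubaker and Vempala [7] | in a $(k-1)$-dimensional subspace | Gaussians, affinely independent means | polynomial |
| Moitra and Valiant [25] | total variation | Gaussians | $(n/\varepsilon)^{f(k)}$ |
| Anderson et al. [2] | total variation | Gaussians, common covariance | $n^{O(\log^2(1/\varepsilon))}f(1/\varepsilon)$ |
| This paper | $k^7/\varepsilon^2$ times the deviation along $\mu_i-\mu_j$ | logconcave | quasi-polynomial |

The algorithm works inward from the boundary of the data. Condition (1) implies that an entire component lies almost on a hyperplane that has nearly all the data on one side. Such a hyperplane is hard to recognize from individual points, since a single logconcave distribution, such as the cube, can also have many points near a supporting hyperplane.

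The key observation is that *averages* tell the two situations apart. An average of points from a flat component stays on its hyperplane. In contrast, an average of polylogarithmically many logconcave samples is likely to lie deep inside any given convex set that contains almost all of their distribution (Theorem 1). We apply this fact to a convex set built from the solution of a semidefinite program. This lets us shrink a region around one component until the others have been removed.

We borrow several ideas. The importance of the weight of the outermost component was recognized in [9]. Spreading out a pseudo-distribution and then conditioning it comes from list-decodable regression [19, 26]. Moment certificates were derived from Poincaré inequalities in [21]. Theorem 1 combines the Gaussian comparison arguments of Eldan and Lehec [15] and of Bizeul and Klartag [5].

### 1.3. Notation

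We assume $n\ge2$ and $k\le1/\varepsilon$. The letters $C,c$ denote absolute constants. We write $\mathsf E_i$ for expectation under $F_i$, and $\sigma_i(v)$ for the standard deviation of $v\cdot x$ under $F_i$. An *affine seminorm* is a function $f(x)=\|(1,x)\|$, where $\|\cdot\|$ is a seminorm on $\mathbb R^{n+1}$.

Consider polynomial constraints $q_j\ge0$ in variables of which some are Boolean. Polynomials are reduced by $z^2=z$ for each Boolean variable $z$. We write $p\preceq p'$ if $p'-p$ is a sum of terms of degree at most $D$, each a square times a product of constraint polynomials. A *pseudo-expectation* of degree $D$ is a linear functional $\tilde{\mathsf E}$ with $\tilde{\mathsf E}1=1$ and $\tilde{\mathsf E}p\ge0$ whenever $p\succeq0$. With $N$ variables and constraints, the pseudo-expectations are the feasible points of a semidefinite program of size $N^{O(D)}$.

Running times count arithmetic operations on real numbers. As is customary, we treat a semidefinite program as solvable in polynomial time, and we do not track bit complexity.

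## 2. Averages of logconcave samples

This section proves the geometric fact behind the algorithm. We use Klartag's Poincaré inequality [20]: for a logconcave distribution on $\mathbb R^n$ with covariance $\Sigma$, and a smooth function $f$,

$$\operatorname{Var}f\le\psi\,\mathsf E[\nabla f^T\Sigma\nabla f],\qquad\psi=C\log n. \tag{2}$$

A constant $\psi$ has recently been obtained [6], but we do not need it.

**THEOREM 1.** *Let $\nu$ be a logconcave density on $\mathbb R^n$ with mean $\mu$. Let $K$ be a closed convex set with $\nu(K)\ge1-\frac1{10n}$. If $p$ is the average of $s\ge C\log^4n$ independent samples from $\nu$, then $\mu+8(p-\mu)\in K$ with probability at least $3/4$.*

*Proof.* We may assume that $X\sim\nu$ has mean zero and identity covariance. Each one-dimensional marginal has density at most 1 and mass at least $1/e$ on each side of zero [24]. Since $1/e-1/4>1/10$, the set $K$ contains the centered ball of radius $1/4$. Its gauge $h(x)=\inf\{r>0:x\in rK\}$ is therefore convex and 4-Lipschitz, and

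$$\mathsf Eh(X)\le1+4\,\mathsf E[|X|;X\notin K]\le2.27.$$

By Markov's inequality, it suffices to prove $\mathsf Eh(p)\le1/32$.

Stochastic localization [14, 22] gives a Brownian motion $B_t$ and random logconcave measures $\nu_t$, with $\nu_0=\nu$, whose covariances $A_t$ satisfy

$$X=\int_0^\infty A_t\,dB_t,\qquad\|A_t\|\le1/t,\qquad dA_t=\sum_aH_{a,t}\,dB_{a,t}-A_t^2\,dt.$$

Here $H_{a,t}=\mathsf E[y_ayy^T]$, where $y$ is a centered sample from $\nu_t$. For a unit vector $v$, let $Q=\mathsf E[(v\cdot y)yy^T]$. By (2),

$$v^T\Big(\sum_aH_{a,t}^2\Big)v=\|Q\|_F^2=\mathsf E[(v\cdot y)\,y^TQy]\le2\psi^{1/2}\|A_t\|^{3/2}\|Q\|_F.$$

Thus $\|\sum_aH_{a,t}^2\|\le32\psi$ as long as $\|A_t\|\le2$.

Let $\tau$ be the first time that an eigenvalue of $A_t$ leaves $(1/2,2)$, and let $t_0\le1/16$. If $\tau<t_0$, the martingale part of $A_\tau-I$ has norm at least $1/4$. A continuous symmetric matrix martingale whose quadratic variation has norm at most $V$ reaches norm $r$ with probability at most $2ne^{-r^2/2V}$. Hence $t_0=c/\log^2n$ gives $\Pr(\tau<t_0)\le10^{-6}/n$.

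Define $A'_t=A_t$, except that if $\tau<t_0$ we set $A'_t=I$ on $(\tau,t_0]$ and $A'_t=0$ afterwards. Let $X'=\int A'_t\,dB_t$. Then $\mathsf E|X'|^2\le2n$, and Cauchy–Schwarz gives $\mathsf E|X-X'|\le0.003$. The eigenvalues of $A'_t$ lie in $[1/2,2]$ up to time $t_0$ and in $[0,1/t]$ afterwards.

Let $Z$ be a standard Gaussian vector. For every convex Lipschitz $f$,

$$\mathsf Ef\big(\tfrac12\sqrt{t_0}\,Z\big)\le\mathsf Ef(X')\le\mathsf Ef\big(\sqrt{2/t_0}\,Z\big).$$

To see this, let $b(t)$ be either deterministic bound on the eigenvalues. Apply Itô's formula to $\mathsf Ef(x+(\int_t^\infty b^2)^{1/2}Z)$ along $x=\int_0^tA'\,dB$. This function is convex in $x$, so its drift has the required sign.

Now apply the upper bound to each of the $s$ samples in turn, and then apply the lower bound:

$$\mathsf Eh(p)\le0.012+\sqrt{\frac2{t_0s}}\,\mathsf Eh(Z)\le0.012+\frac{2\sqrt2}{t_0\sqrt s}\,\mathsf Eh(X')\le\frac1{32}.\qquad∎$$

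## 3. An iterative algorithm

The algorithm repeatedly splits a region $\Omega$ in two, starting from $\mathbb R^n$. To find a split, it collects a pool of affine seminorms. It guesses a few points from one component and keeps the part $S$ of $\Omega$ where no seminorm in the pool is much larger than at those points. The subroutine FACET then looks for a new seminorm that is small on that component and large on some of $S$.

Let $\Lambda=\lceil C_0\log(n/\varepsilon\delta)\rceil$ for a large constant $C_0$, and set

$$s=\Lambda^4,\quad m=\Lambda^{14},\quad L=8\Lambda^{20},\quad\alpha=5^{-L},\quad\rho=e^{-L},\quad J=300k,$$

$$\theta=\frac1{4\Lambda k^2},\quad\beta=2\Big(\frac\theta{10}\Big)^L,\quad R=\Big\lceil\frac4\beta\Big\rceil+1,\quad\delta_0=\frac\delta{10kR}.$$

The sample size $N=\exp(\Lambda^{O(1)})$ is given by Lemma 5. Let $H=\lceil2\varepsilon^{-t}\log(1/\delta_0)\rceil$. Choose first $t$ and then $M$, both fixed powers of $\Lambda$, so that

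$$RHN^m(\varepsilon/2)^t\le\tfrac14,\qquad tRHN^m2^{-M/4}\le\tfrac\alpha{100}. \tag{3}$$

Finally, let $\kappa=\theta\varepsilon/(100JM^2\Lambda^{24})$. For large $C_0$ we have $\kappa\ge e^{-\Lambda}$.

**FACET$(S)$.**

1. Draw $N$ fresh samples, and let $T$ be those in $S$. Draw $N$ further points $p$, each the average of $s$ fresh samples from $F$.
2. Take as variables the coefficients of an affine function $\ell$, a Boolean $\gamma_x$ for each $x\in T$, and a Boolean $\omega_p$ for each average $p$. Impose the constraints
$$\gamma_x\ell(x)\ge0,\qquad\gamma_x(1-\ell(x))\ge0,\qquad\omega_p(\kappa-\ell(p))\ge0,$$
$$\sum_{x\in T}(1-\gamma_x)\le2\alpha N,\qquad\sum_{x\in T}\gamma_x\ell(x)^L\ge\beta N.$$
3. For a tuple $\tau=(p_1,\dots,p_m)$ of averages, let $W_\tau=\prod_a\omega_{p_a}$. Find a pseudo-expectation of degree $20L$ that maximizes $N^{-m}\sum_\tau\min(\tilde{\mathsf E}W_\tau,\rho)$ to within $\rho^2$. If the program is infeasible, return nothing.
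4. For each $\tau$ with $\tilde{\mathsf E}W_\tau\ge\rho/2$, return
$$f_\tau(x)=\big(\tilde{\mathsf E}[W_\tau\ell(x)^L]/\tilde{\mathsf E}W_\tau\big)^{1/L}.$$

Each $f_\tau$ is an affine seminorm. Indeed, $f_\tau^L$ is a nonnegative form in $(1,x)$, and it is convex because its second directional derivatives are pseudo-expectations of squares.

**ALGORITHM.** Start with the single region $\mathbb R^n$. For each new region $\Omega$, set $\mathcal P=\emptyset$ and perform up to $R$ rounds:

1. Draw $H$ fresh tuples $(y_1,\dots,y_t)$ of samples. For each tuple define
$$\phi(x)=\max_{f\in\mathcal P}\frac{\varepsilon f(x)}{6M\max_af(y_a)},$$
with $\phi=0$ if $\mathcal P$ is empty.
2. For each tuple, estimate to within $\alpha/10$ the masses of the parts of $\Omega$ where $\phi\le1$, where $1<\phi\le J$, and where $\phi>J$.
3. If for some tuple the middle estimate is at most $0.9\alpha$ and the other two are at least $\varepsilon/2$, replace $\Omega$ by $\Omega\cap\{\phi\le3\}$ and $\Omega\cap\{\phi>3\}$. This ends the rounds for $\Omega$.
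4. Otherwise, run FACET$(\Omega\cap\{\phi\le J\})$ for each tuple, and add all the outputs to $\mathcal P$.

Stop when there are $k$ regions or no new region remains. Output the regions.

**THEOREM 2.** *Let $0<\delta<1$. Let $F$ be a mixture of $k$ logconcave densities on $\mathbb R^n$ with weights at least $\varepsilon$, and suppose that (1) holds with*

$$\Delta\ge C\,\frac{k^7}{\varepsilon^2}\log^C\frac n{\varepsilon\delta}.$$

*With probability at least $1-\delta$, the algorithm outputs a partition $\Omega_1,\dots,\Omega_k$ of $\mathbb R^n$ that satisfies $\sum_iw_iF_i(\Omega_i^c)\le\delta$ after relabeling. The number of samples, the running time, and the time to classify a point are all at most $\exp(C\log^C(n/\varepsilon\delta))$.*

*Remark.* Every step of the algorithm is affine invariant, so it is enough that some affine image of $F$ satisfies (1). For example, it suffices that an unknown matrix $\Sigma$ dominates every $\Sigma_i$ and that $|\Sigma^{-1/2}(\mu_i-\mu_j)|\ge2\Delta$ for all $i\ne j$.

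**COROLLARY 3.** *Suppose the hypotheses of Theorem 2 hold with $\delta/(2N_1)$ in place of $\delta$. Then, with probability at least $1-\delta$, all of $N_1$ further samples are classified correctly. If $0<\eta<1$ and $N_1\ge Ckn^2/(\varepsilon\eta^2\delta)$, then with probability at least $1-2\delta$ the means $\mu_i'$ and covariances $\Sigma_i'$ of the resulting clusters satisfy, for all $i$,*

$$|\Sigma_i^{-1/2}(\mu_i'-\mu_i)|\le\eta,\qquad\|\Sigma_i^{-1/2}\Sigma_i'\Sigma_i^{-1/2}-I\|\le\eta.$$

## 4. Analysis

### 4.1. Preliminaries

Part (a) of the next lemma is the dilation inequality of Lovász and Simonovits [23], in the form for symmetric convex sets given by Guédon [16]. We apply it to the logconcave vector $(1,x)$.

**LEMMA 4.** *Let $f$ be an affine seminorm, and let $r>0$. Under any logconcave distribution:*

*(a) $\Pr(f>\lambda r)\le\Pr(f>r)^{(\lambda+1)/2}$ for $\lambda\ge1$.*

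*(b) $\Pr(f>\lambda\,\mathsf Ef)\le2^{-\lambda/4}$ for $\lambda\ge2$.*

*(c) $\Pr(f\le r)\le3r/\mathsf Ef$.*

*Proof.* For (b), take $r=2\mathsf Ef$ in (a). For (c), let $q=\Pr(f\le r)$. Integrating (a) gives $\mathsf Ef\le r+r\int_1^\infty e^{-q\lambda/2}d\lambda\le3r/q$. ∎

We also use the following standard facts about $\preceq$.

- The Cauchy–Schwarz inequality holds for $\preceq$, by Lagrange's identity.
- If $0\preceq a\preceq b$, then $a^j\preceq b^j$.
- Nonnegative quadratic forms, nonnegative univariate polynomials, and nonnegative forms in two variables are sums of squares. Polynomials may be substituted for their arguments.
- A polynomial $q(z)$ that is nonnegative on $[0,\infty)$ equals $q_0(z)+zq_1(z)$, where $q_0,q_1$ are sums of squares and both terms have degree at most $\deg q$.

In particular, for $\lambda>0$,

$$a^3b\preceq\lambda a^4+\lambda^{-3}b^4. \tag{4}$$

All derivations below have degree at most $20L$.

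### 4.2. Sample properties

Fix a region $S$ and an index $i$, and consider one call of FACET$(S)$. Let $\hat{\mathsf E}$ denote the average over those of the $N$ samples that come from $F_i$, whether or not they lie in $S$. Call an average $p$ *pure* if all its $s$ terms come from $F_i$.

**LEMMA 5.** *There is $N=\exp(\Lambda^{O(1)})$ such that the following hold with probability at least $1-\delta_0$.*

*(a) At least $\varepsilon N/2$ samples come from $F_i$, and at most $(w_iF_i(S^c)+\alpha)N$ of these lie outside $S$. At least $\varepsilon^sN/2$ averages are pure.*

*(b) Let $Q$ be any set $\{P\ge0\}$ or $\{P>0\}$, where $P$ is a polynomial of degree at most $L$. The fraction of samples in $S\cap Q$ is within $\beta/4$ of $F(S\cap Q)$. The fraction of pure averages in $Q$ is within $0.1$ of the probability that a pure average lies in $Q$.*

*(c) For all polynomials $P,P'$ of degree at most $L$,*
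$$|\hat{\mathsf E}PP'-\mathsf E_iPP'|\le\alpha(\mathsf E_iP^2\,\mathsf E_iP'^2)^{1/2}.$$

*Proof.* Part (a) follows from Hoeffding's inequality. The sets in (b) have VC dimension $O((n+1)^L)$, so (b) follows from uniform convergence.

For (c), take a basis of the polynomials that is orthonormal for $F_i$. Under a logconcave distribution, polynomials of degree at most $L$ satisfy $\|P\|_4\le C^L\|P\|_2$ [10]. Given the first count in (a), the empirical Gram matrix therefore has expected squared Frobenius distance at most $2(n+1)^{2L}C^{4L}/(\varepsilon N)$ from the identity. Now apply Markov's inequality. ∎

### 4.3. Proof of Theorem 2

The proof rests on three lemmas. The first is the guarantee for FACET, and is proved in section 4.5.

**LEMMA 6.** *Suppose that $w_iF_i(S^c)\le\alpha$ and that some affine function $\ell^*$ satisfies*

$$F(S\setminus\{0\le\ell^*\le1\})\le\alpha,\qquad F(S\cap\{\theta\le\ell^*\le1\})\ge6^{-L},\qquad\mathsf E_i|\ell^*|\le\frac\kappa{100}. \tag{5}$$

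*Then, with probability at least $1-\delta_0$, FACET$(S)$ returns an $f$ with*

$$\mathsf E_if\le\Lambda^{24}\kappa\qquad\text{and}\qquad F(S\cap\{f\ge\theta/10\})\ge\beta/4.$$

The second lemma says that in any group of components, one lies on the boundary at every scale. It is the only place where separation is used.

**LEMMA 7.** *Every set $I$ of at least two indices contains an index $i$ with the following property. For each $j\in I\setminus\{i\}$ there is an affine function $\ell^*$ such that*

*(a) $F_h(0\le\ell^*\le1)\ge1-\alpha^2$ for all $h\in I$ with $|\mu_i-\mu_h|\le|\mu_i-\mu_j|$;*

*(b) $F_j(\theta\le\ell^*\le1)\ge1-\alpha^2$;*

*(c) $\mathsf E_i|\ell^*|\le\kappa/100$.*

*Proof.* Let $\lambda=\kappa/200$. The hypothesis on $\Delta$ ensures that $\Delta\ge100kL/\lambda^2$.

For each ordered pair $(i,j)$ of distinct indices in $I$, let $r=|\mu_i-\mu_j|$. Let $V$ be the matrix whose columns are $v_h=(\mu_i-\mu_h)/r$, for those $h\in I$ with $|v_h|\le1$. Let $\Pi$ project onto the left singular vectors of $V$ with singular value at least $\lambda$. Then $|(I-\Pi)v_h|\le\lambda$.

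By a union bound, a standard Gaussian vector $a$ satisfies the following with positive probability, for all pairs and all columns simultaneously:

$$|a\cdot v_j|\ge\frac1{2k^2},\qquad|a\cdot v_h|\le\Lambda,\qquad|a\cdot(I-\Pi)v_h|\le\lambda\Lambda,\qquad|\Pi a|\le\Lambda\sqrt k.$$

Fix such an $a$, and let $i$ maximize $a\cdot\mu_i$ over $I$. Given $j$, define

$$\ell^*(x)=\lambda+\frac{\Pi a\cdot(\mu_i-x)}{2\Lambda r}.$$

Since $a\cdot v_h\ge0$, we have

$$\ell^*(\mu_i)=\lambda,\qquad\frac\lambda2\le\ell^*(\mu_h)\le\frac{1+3\lambda}2,\qquad\ell^*(\mu_j)\ge\theta+\frac\lambda2.$$

It remains to bound the fluctuations. For any two column indices $h,h'$, condition (1) gives

$$\sigma_h(\mu_i-\mu_{h'})\le\sigma_h(\mu_i-\mu_h)+\sigma_h(\mu_h-\mu_{h'})\le5r^2/\Delta.$$

We can write $\Pi a=Vz$ with $\|z\|_1\le\sqrt k\,|\Pi a|/\lambda\le\Lambda k/\lambda$. So the standard deviation of $\ell^*$ under $F_h$ is at most $5k/(2\lambda\Delta)\le\lambda/(40L)$. This gives (c). By Lemma 4(b), $\ell^*$ is within $\lambda/2$ of its mean except with probability $2^{-5L}\le\alpha^2$. This gives (a) and (b). ∎

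The third lemma says that an accepted split does not cut through a component. We maintain an assignment of components to regions. Its *error* is the total mass that components place outside their own regions.

**LEMMA 8.** *Suppose the error is at most $\alpha/4$, the estimates in step 2 are accurate, and step 3 splits $\Omega$. Then the components of $\Omega$ can be assigned to the two parts so that each part gets at least one, and the error grows by at most $\alpha/(4k)$.*

*Proof.* For a component $h$ assigned to $\Omega$, let $z_h=F_h(1<\phi\le J)$. The test gives $\sum_hw_hz_h\le2\alpha$, so $z_h\le2\alpha/\varepsilon\le1/(6J)$. Let $q=F_h(\phi>1)$. Since $\phi$ is an affine seminorm, Lemma 4(a) gives $q-z_h\le q^2$.

If $q\le1/2$, then $q\le2z_h$ and $F_h(\phi>3)\le q^2\le z_h/J$. We assign $h$ to the part where $\phi\le3$.

If $q>1/2$, then $1-q\le2z_h$. By Lemma 4(a) again,

$$1-3z_h\le F_h(\phi>J)\le\exp(-JF_h(\phi\le3)/6).$$

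Hence $F_h(\phi\le3)\le36z_h/J$, and we assign $h$ to the other part.

The error grows by at most $72\alpha/J\le\alpha/(4k)$. If all components fell into the same case, one of the two outer masses in step 2 would be at most $5\alpha$, and the test would have failed. ∎

We now prove the theorem. Use enough samples in step 2 that all estimates of a round are accurate except with probability $\delta_0$. By Lemma 8, there are at most $k-1$ splits, and the error never exceeds $\alpha/4\le\delta$. It remains to show that a region $\Omega$ with a set $I$ of at least two components is split within $R$ rounds. Fix $i\in I$ as in Lemma 7.

Call a tuple in step 1 *good* if all its points come from $F_i$ and

$$\frac\varepsilon6\,\mathsf E_if\le\max_af(y_a)\le M\,\mathsf E_if\qquad\text{for all }f\in\mathcal P.$$

The pool has at most $RHN^m$ members and is independent of the fresh tuples. By Lemma 4(b), (c) and (3), each tuple is good with probability at least $\varepsilon^t/2$. So each round has a good tuple except with probability $\delta_0$.

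Take the first good tuple, and let $S=\Omega\cap\{\phi\le J\}$. Lemma 4(b) and (3) give $F_i(\phi>1)\le\alpha/100$, so $w_iF_i(S^c)\le\alpha$. Moreover, $S$ is contained in

$$U=\{x\in\Omega:\ f(x)\le(6JM^2/\varepsilon)\,\mathsf E_if\ \text{ for all }f\in\mathcal P\}.$$

The set $U$ does not depend on the tuple, and it can only shrink as the pool grows. There are two cases.

*Case 1: $w_jF_j(S)<\alpha/(4k)$ for all $j\in I\setminus\{i\}$.* The middle mass in step 2 is at most $\alpha/100+\alpha/4+\alpha/4$. Each outer mass is at least $\varepsilon-\alpha$. So the test succeeds and $\Omega$ is split.

*Case 2: otherwise.* Among the $j\in I\setminus\{i\}$ with $w_jF_j(S)\ge\alpha/(4k)$, choose one whose mean is farthest from $\mu_i$. Let $\ell^*$ be given by Lemma 7. Components of $I$ that are farther away have total mass at most $\alpha/4$ in $S$. The same holds for components outside $I$. Hence the first condition in (5) holds. The second holds because $\alpha/(4k)-\alpha^2\ge6^{-L}$, and the third is Lemma 7(c).

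Unless $\Omega$ is split in this round, Lemma 6 adds to the pool, except with probability $\delta_0$, an $f$ with

$$(6JM^2/\varepsilon)\,\mathsf E_if\le0.06\,\theta.$$

This $f$ is at least $\theta/10$ on a subset of $S\subseteq U$ of mass at least $\beta/4$. Thus $F(U)$ drops by at least $\beta/4$, which cannot happen $R$ times.

There are at most $2kR$ rounds in all, each failing with probability at most $3\delta_0$. The total failure probability is below $\delta$. The number of calls to FACET, the size of each program, and the size of the pool are all $\exp(\Lambda^{O(1)})$. This completes the proof of Theorem 2. ∎

### 4.4. Proof of Corollary 3

The first claim is a union bound. For the second, each component receives at least $\varepsilon N_1/2$ points except with total probability $\delta/2$. In coordinates where $F_i$ is isotropic, each coordinate has a bounded fourth moment by Lemma 4(b). So the sample mean and sample covariance of these points have expected squared error $O(n^2/(\varepsilon N_1))$, in the Euclidean and Frobenius norms respectively. Markov's inequality and a union bound over $i$ finish the proof. ∎

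### 4.5. Proof of Lemma 6

Assume the conclusions of Lemma 5. The constraints of FACET have a true solution: take $\ell=\ell^*$, let $\gamma_x$ indicate $0\le\ell^*(x)\le1$, and let $\omega_p$ indicate $\ell^*(p)\le\kappa$. The two sum constraints follow from (5) and Lemma 5(b).

From now on $\ell,\gamma,\omega$ are indeterminates. Set $\gamma_x=0$ for samples outside $S$, and define

$$u=\hat{\mathsf E}[\gamma_x\ell(x)],\qquad Y=\mathsf E_i[\ell(x)^2].$$

The polynomial $u$ measures the size of $\ell$ on $F_i$. The constraints and Lemma 5(a) give

$$0\preceq u\preceq1,\qquad\hat{\mathsf E}(1-\gamma)\preceq8\alpha/\varepsilon\le4^{-L}. \tag{6}$$

Our aim is to show that conditioning on pure averages makes $u$ small.

**LEMMA 9.** *We have $\mathsf E_i\ell^L\preceq(\Lambda^3Lu)^L$ and $u^{L-1}\ell(\mu_i)\succeq u^L/2$.*

*Proof.* Inequality (2) is a nonnegative quadratic form in the coefficients of a polynomial $f$. Substituting $f=\ell^j$ and then using Cauchy–Schwarz gives

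$$\mathsf E_i\ell^{2j}\preceq(\mathsf E_i\ell^j)^2+\Lambda j^2Y\,\mathsf E_i\ell^{2j-2}\preceq2\Lambda j^2Y\,\mathsf E_i\ell^{2j-2}.$$

By induction,

$$\mathsf E_i\ell^{2j}\preceq(2\Lambda)^j(j!)^2Y^j. \tag{7}$$

Lemma 5(c) now gives $\hat{\mathsf E}\ell^4\preceq32\Lambda^2Y^2$ and $Y\preceq2\hat{\mathsf E}\ell^2$. By Cauchy–Schwarz with the nonnegative weights $\gamma_x\ell(x)$, followed by (4),

$$(\hat{\mathsf E}\gamma\ell^2)^2\preceq u\,\hat{\mathsf E}\gamma\ell^3\preceq\lambda\,\hat{\mathsf E}\ell^4+\lambda^{-3}u^4.$$

By (6), $(\hat{\mathsf E}(1-\gamma)\ell^2)^2\preceq4^{-L}\hat{\mathsf E}\ell^4$. Combining these bounds,

$$Y^2\preceq256\Lambda^2(\lambda+4^{-L})Y^2+8\lambda^{-3}u^4.$$

Taking $\lambda=2^{-10}\Lambda^{-2}$ yields $Y^2\preceq2^{34}\Lambda^6u^4$. Together with (7) for $j=L/2$, this proves the first claim.

For the second, write

$$\ell(\mu_i)-u=(\mathsf E_i\ell-\hat{\mathsf E}\ell)+\hat{\mathsf E}(1-\gamma)\ell.$$

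By Lemma 5(c) and (6), its square is $\preceq(2\alpha^2+4^{1-L})Y$. Hence $(u-\ell(\mu_i))^4\preceq u^4/256$. Inequality (4) with $\lambda=1/4$ gives $u^3(u-\ell(\mu_i))\preceq u^4/2$. Multiply by $u^{L-4}$. ∎

The constraints say that $\ell$ is nonnegative on most samples. To use Theorem 1, we turn this into a statement about a convex polynomial on all of $\mathbb R^n$. Let $\zeta=\exp(-\Lambda^8)$.

**LEMMA 10.** *There is a form $G(z,u)$ of degree $L$ in two variables such that*

*(a) $G$, $\partial_z^2G$, and $G+u^{L-1}z+u^L$ are sums of squares;*

*(b) $\mathsf E_iG(\ell(x),u)\preceq\zeta u^L/(10n)$.*

*Proof.* Let $l=L/2$, $d=l/2-1$, and $b=2\Lambda^3L$. Let $P(z)=T_d(1-z/b)$, where $T_d$ is the Chebyshev polynomial of degree $d$. Then

$$P(-1/2)\ge\tfrac12e^{d/\sqrt{2b}}\ge\tfrac12\exp(\Lambda^8).$$

Define a polynomial $q$ of degree $l$ by

$$q(0)=q'(0)=0,\qquad q''=2P^2/P(-1/2)^2.$$

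It is nonnegative and convex. Since $q''\ge2$ on $(-\infty,-1/2]$, we have $q'\le-1$ on $(-\infty,-1]$. Thus $q(z)\ge-z-1$ everywhere, and $G(z,u)=u^Lq(z/u)$ satisfies (a).

Let $\zeta_0=b^2/P(-1/2)^2$. The bound $|T_d(y)|\le\max(1,2|y|)^d$, together with $|T_d|\le1$ on $[-1,1]$, gives

$$q(z)\le\zeta_0\big(1+(2z/b)^l\big)\qquad\text{for }z\ge0.$$

The same bound holds for all real $z$ with an extra factor $4^l$.

Homogenize these two inequalities and substitute $z=\ell(x)$. Multiply the first by $\gamma_x$, using $\gamma_x\ell(x)\succeq0$ and $u\succeq0$. Multiply the second by $1-\gamma_x$. With $B=u^l+(2\ell(x)/b)^l$, we obtain

$$G(\ell(x),u)\preceq\zeta_0\big(u^lB+4^l(1-\gamma_x)u^lB\big)\preceq\zeta_0\Big(\big(2+4^L(1-\gamma_x)\big)u^L+(2\ell(x)/b)^L\Big).$$

The last step uses $yB\preceq y^2+B^2/4$ twice. By (6), Lemma 9, and Lemma 5(c), $\hat{\mathsf E}G\preceq5\zeta_0u^L$. Since $G$ is a sum of squares, Lemma 5(c) also gives $\mathsf E_iG\preceq2\hat{\mathsf E}G$. Finally, $100n\zeta_0\le\zeta$. ∎

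We return to Lemma 6. Let $\tilde{\mathsf E}$ be the pseudo-expectation found by FACET. Let $W$ be a product of fewer than $m$ variables $\omega_p$. We claim that at least half of the pure averages $p$ satisfy both $\ell^*(p)\le\kappa$ and

$$\tilde{\mathsf E}[W\omega_pu^L]\le\zeta\,\tilde{\mathsf E}[Wu^L]+(8\kappa)^L. \tag{8}$$

To prove this, let $g(x)=\tilde{\mathsf E}[WG(\ell(x),u)]$. By Lemma 10(a), $g$ is a nonnegative convex polynomial of degree at most $L$. By Lemma 10(b) and Markov's inequality, the convex set

$$K=\{x:g(x)\le\zeta\,\tilde{\mathsf E}[Wu^L]\}$$

has $F_i(K)\ge1-\frac1{10n}$.

By Theorem 1, a fresh pure average satisfies $8p-7\mu_i\in K$ with probability at least $3/4$. By (5), it satisfies $\ell^*(p)\le\kappa$ with probability at least $0.99$. The set $K$ depends on the sample, but Lemma 5(b) is uniform over all such sets. So at least half of the pure averages in the sample have both properties.

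For such a $p$, Lemmas 10(a) and 9 and the constraint on $\omega_p$ give

$$\begin{aligned}G(\ell(8p-7\mu_i),u)&\succeq\omega_p\big(7u^{L-1}\ell(\mu_i)-8u^{L-1}\ell(p)-u^L\big)\\&\succeq\omega_p\big(\tfrac52u^L-8\kappa u^{L-1}\big)\\&\succeq\omega_pu^L-(8\kappa)^L.\end{aligned}$$

Multiplying by $W$ and applying $\tilde{\mathsf E}$ proves (8).

Apply the claim $m$ times, starting from $W=1$. Each step has at least $\varepsilon^sN/4$ choices of $p$. We obtain a set $\mathcal G$ containing a fraction at least $(\varepsilon^s/4)^m>4\rho$ of all tuples. Each $\tau\in\mathcal G$ has $W_\tau=1$ in the true solution. Since $\kappa\ge e^{-\Lambda}$, it also satisfies

$$\tilde{\mathsf E}[W_\tau u^L]\le\zeta^m+2(8\kappa)^L\le3(8\kappa)^L. \tag{9}$$

Some $\tau\in\mathcal G$ has $\tilde{\mathsf E}W_\tau\ge\rho/2$. Otherwise, mix $\tilde{\mathsf E}$ with the true solution, giving the latter weight $\rho$. Every term of the objective falls by at most $\rho^2$, and every term from $\mathcal G$ rises by at least $\rho/2$. The objective improves by more than $\rho^2$, a contradiction.

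Let $f=f_\tau$ for this tuple. By Lemma 9 and (9),

$$\mathsf E_if\le(\mathsf E_if^L)^{1/L}\le8\Lambda^3L\kappa\,(6/\rho)^{1/L}\le\Lambda^{24}\kappa.$$

Finally, for $x\in T$ consider the numbers $\tilde{\mathsf E}[W_\tau\gamma_x\ell(x)^L]/\tilde{\mathsf E}W_\tau$. They lie in $[0,1]$, are at most $f(x)^L$, and sum to at least $\beta N$. Hence at least $\beta N/2$ points of $T$ have $f(x)^L\ge\beta/2$, that is, $f(x)\ge\theta/10$. Lemma 5(b) gives $F(S\cap\{f\ge\theta/10\})\ge\beta/4$. ∎

## 5. Hardness at smaller separation

The algorithm needs a flat component on the boundary of the data. When $\Delta$ is somewhat less than $k$, a row of pancakes can be bent into a ring, which has no ends. The symbols in this section are independent of the parameters of section 3.

In the CLWE problem with noise $\beta_0$, we are given samples $(y,z)\in\mathbb R^n\times[0,1)$, where $y$ is standard Gaussian. We must decide between two cases. In the first, $z$ is uniform and independent of $y$. In the second,

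$$z=\sqrt n\,(w\cdot y)+\beta_0e\bmod1$$

for a hidden unit vector $w$ and independent standard Gaussian noise $e$. Bruna et al. [8] show that for inverse polynomial $\beta_0$, an efficient algorithm for CLWE gives efficient quantum algorithms that approximate worst-case lattice problems within polynomial factors.

**THEOREM 11.** *Fix $0<c<1$ and an integer $a\ge6/c$. Let $n$ be large and even, and let $k=n^a$. Suppose an algorithm clusters every equally weighted, $k^{1-c}$-separated mixture of $k$ logconcave densities on $\mathbb R^{n+2}$, in the sense of Theorem 2 with $\delta=0.1$, in time $T\le2^n$. Then CLWE with noise $\beta_0=n^{5-a}/2$ can be solved with constant advantage in time $T\cdot n^{O(a)}$.*

*Proof.* Identify $\mathbb R^n$ with $\mathbb C^{n/2}$. Let $h=2\pi/k$, $\gamma=2\sqrt n$, and $\beta=2\beta_0$. Given $(y,z)$, draw $j$ uniformly modulo $k$ and a standard Gaussian $r$. Output the point

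$$e^{\mathrm ih(2z+j)}(1+hr,\;y)\in\mathbb C\times\mathbb C^{n/2},$$

and record the parity of $j$. If $z$ is uniform, the parity is independent of the point.

In the other case, let $g=w\cdot y$. Then $2z+j=j'+\gamma g+\beta e$ modulo $k$, where $j'$ is uniform, independent of $(y,e,r)$, and of the same parity as $j$. The output is therefore an equally weighted mixture of the $k$ rotations $e^{\mathrm ihj'}P$, where $P$ is the law of $e^{\mathrm ih(\gamma g+\beta e)}(1+hr,y)$. The parity is determined by the component.

*Logconcavity.* Under $P$, the part of the second coordinate orthogonal to $\mathbb Cw$ is an independent standard Gaussian. With $g'=(\mathrm iw)\cdot y$, the remaining coordinates are

$$x=e^{\mathrm ih(\gamma g+\beta e)}(1+hr),\qquad x'=e^{\mathrm ih(\gamma g+\beta e)}(g+\mathrm ig').$$

Pass to the affine coordinates

$$\xi=\Big(\frac{\operatorname{Re}x-1}h,\ \frac{\operatorname{Im}x-h\gamma\operatorname{Re}x'}{h\beta},\ \operatorname{Re}x',\ \operatorname{Im}x'\Big).$$

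Then $\xi=\Xi(v)$ for an entire function $\Xi$ of the standard Gaussian vector $v=(r,e,g,g')$. Expanding the sines and cosines gives

$$|\Xi(v)-v|=O(hn^3/\beta)=O(n^{-2})$$

for all complex $v$ with $\|v\|_\infty\le4n$. By Cauchy's estimates, the first three derivatives of $\Xi(v)-v$ are $O(n^{-3})$ for $\|v\|_\infty\le3n$. So $\Xi$ is injective on the real cube of radius $2n$, and the image of that cube contains the cube of radius $n$.

Let $P'$ be $P$ conditioned on $\|v\|_\infty\le2n$ and $\|\xi\|_\infty\le n$. This discards mass $e^{-\Omega(n^2)}$. On the cube of radius $n$, the log-density of $\xi$ is, up to a constant,

$$-\tfrac12|\Xi^{-1}(\xi)|^2+\log\det D\Xi^{-1}(\xi).$$

Its Hessian is $-I+o(1)$. Thus $P'$ is logconcave, and the coordinates of $\xi$ have variance $O(1)$.

*Separation.* The mean of $P$ is $e^{-h^2(\gamma^2+\beta^2)/2}(1,\mathrm ih\gamma w)$. Up to a factor $1+o(1)$, the complex coordinate along this vector is $\chi=x-\mathrm ih\gamma x'$. We have

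$$\operatorname{Im}\chi=h\beta\xi_2,\qquad\operatorname{Re}\chi=1+h\xi_1+h\gamma\xi_4.$$

Consider the component obtained by rotating through $\varphi\in(0,2\pi)$. Its mean is at distance at least $\sin(\varphi/2)\ge h/\pi$. Up to the same factor, the coordinate along the line joining the two means is

$$\cos(\varphi/2)\operatorname{Im}\chi-\sin(\varphi/2)\operatorname{Re}\chi.$$

Under $P'$, its standard deviation is $O(h\beta+h\gamma\sin(\varphi/2))=O(\beta)\sin(\varphi/2)$. Conditioning moves the means by only $e^{-\Omega(n^2)}$, which does not affect these bounds. By symmetry, the mixture of the rotations of $P'$ satisfies (1) with $\Delta=\Omega(k/n^5)\ge k^{1-c}$.

*The test.* Run the clustering algorithm on transformed samples. Then draw $Ck$ more points, and compute the largest fraction of their parities that any function of the output region predicts.

In the CLWE case, the samples used are within $o(1)$ in total variation of samples from the logconcave mixture. So the fraction is at least $0.8$ with probability at least $0.8$. In the uniform case, Hoeffding's inequality and a union bound over the $2^k$ functions show that the fraction is at most $0.7$ with probability at least $0.99$. ∎

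## 6. Concluding remarks

We have shown that a polynomial separation along the lines joining the means is enough to cluster logconcave mixtures in quasi-polynomial time, with no bound on the variances in other directions. The polylogarithmic exponents are large, and we have not tried to optimize them.

Several quest13ions remain. Assuming CLWE has no quasi-polynomial algorithm, the separation needed for equal weights lies between $k^{1-o(1)}$ and $k^9$ times a polylogarithmic factor, and the right exponent is unknown. The components in Theorem 11 are logconcave but not exactly Gaussian, so the theorem leaves open whether Gaussians can be clustered in quasi-polynomial time under (1) with polylogarithmic $\Delta$. Finally, our algorithm relies on the boundary of the data, and we make no claim in the presence of outliers.
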